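# Lexicographic Inference on Regular Fractional Factorials: Why the Number of Levels Matters

Claude

*Autonomous unpublished manuscript*

## Abstract

Finding the lexicographic-by-aspects rule that violates the fewest observed preferences is NP-hard for arbitrary sets of profiles. Conjoint studies, however, use designed sets of profiles. We ask how hard the problem is when the *n* profiles form a regular fractional factorial whose features have either two or *s* levels, with *s* fixed.

The answer depends on the prime factors of *s*. If *s* is a prime power, a restricted form of the Greedoid-based dynamic program finds a best rule in quasi-polynomial time, however many aspects there are. Otherwise no algorithm does so, assuming the Exponential Time Hypothesis (ETH). For $s=2^m$ the time is $\exp(O(\log^{m+1}n))$, which is optimal under ETH. For every fixed *s* it is $\exp(n^{o(1)})$, so under ETH the problem is never NP-hard. On two-level orthogonal designs that need not be regular, it is NP-hard. On two-level regular fractions, consideration data alone can be fit exactly by sorting.

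**Keywords:** Lexicography, Non-compensatory decision rules, Fractional factorial designs, Computational complexity, Matching vector families

## 1. Lexicographic Inference from Designed Experiments

In the SmartPhone study of Yee, Dahan, Hauser and Orlin (2005), respondents evaluated 32 phones described by three four-level features and four two-level features. A lexicographic respondent might accept one carrier, then reject one price, then accept flip phones. To find the rule of this kind that best fits a respondent, Yee et al. developed a dynamic program over the $2^N$ subsets of the *N* aspects. An exponential method seems unavoidable, because the general problem is NP-hard.

But the phones were not arbitrary. They formed a fractional factorial design. The researcher controls the design even though the respondent controls the ranking. Does the hardness survive a textbook choice of design?

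We answer this question for regular fractions, the classical designs specified by defining relations. Such a design can have on the order of *n* aspects, so the $2^N$ bound is exponential in *n*. Table 1 shows that the true cost is much lower and that it varies with the number of levels in an unexpected way. Inference takes quasi-polynomial time, meaning $\exp(\log^{O(1)}n)$, with two, three, four or five levels. Under ETH this fails with six levels. It holds again with seven, eight or nine.

**Table 1. Worst-case time to find a best rule on a regular fraction with two-level and *s*-level features**

| Levels *s* (fixed) | Achieved for any partial order | Impossible under ETH, even for full rankings |
|---|---|---|
| $2$ | $\exp(O(\log^2 n))$ | $\exp(o(\log^2 n))$ |
| $4$ | $\exp(O(\log^3 n))$ | $\exp(o(\log^3 n))$ |
| $2^m$ | $\exp(O(\log^{m+1} n))$ | $\exp(o(\log^{m+1} n))$ |
| $p^m$, *p* an odd prime | $\exp(O(\log^{m(p-1)+1} n))$ | $\exp(o(\log^{m(p-1)} n))$ |
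| not a prime power | $\exp(n^{o(1)})$ | $\exp(\log^{O(1)} n)$ |

Section 2 reviews earlier work and Section 3 defines the problem. Section 4 gives the algorithm, Section 5 the lower bounds, and Section 6 three variations. Proofs are in the appendix.

## 2. Brief Review of Related Results

### Fitting Lexicographic Rules

Martignon and Hoffrage (2002) and Schmitt and Martignon (2006) establish NP-hardness for unrestricted profiles. The latter also rule out constant-factor approximation unless P = NP. When the data contain no errors, a greedy algorithm suffices (Yee et al. 2005; Kohli and Jedidi 2007). For data with errors, Yee et al. give the exact dynamic program, and Kohli, Boughanmi and Kohli (2019) give randomized methods. On the full factorial, Fargier et al. (2022) minimize the mean rank of chosen alternatives by sorting features. We know of no earlier complexity analysis specific to regular fractions.

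### Matching Vector Families

Our tools come from the study of vectors $u_i,v_i$ modulo a fixed integer for which $\langle u_i,v_j\rangle=0$ exactly when $i=j$. Modulo a prime, a dimension count shows that such families have size polynomial in the dimension (e.g., Dvir, Gopalan and Yekhanin 2011). Modulo six they can be superpolynomial (Grolmusz 2000, building on Barrington, Beigel and Rudich 1994).

Bhowmick, Dvir and Lovett (2014) prove a subexponential upper bound by extending the approximate-duality method of Ben-Sasson, Lovett and Ron-Zewi (2014). They assume the polynomial Freiman–Ruzsa conjecture, since proved by Gowers et al. (2024). Stronger duality bounds have recently appeared ("Low-Error Extractors," arXiv:2612.49346), but we do not need them. We adapt these arguments and claim no new bound on matching vector families.

## 3. The Designs and the Respondent's Data

Label the levels of an *s*-level feature by the group $A_s$, the product of the groups $\mathbb Z_p$ over the prime factors of *s*, counted with multiplicity. Thus $A_4=\mathbb Z_2^2$ and $A_6=\mathbb Z_2\times\mathbb Z_3$. This is the usual pseudofactor coding (e.g., Kobilinsky, Monod and Bailey 2017).

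A *design* is a set $D\subseteq A_{s_1}\times\dots\times A_{s_F}$ of *n* profiles. It is *orthogonal* if each feature takes all its levels equally often and each two features take all combinations of levels equally often. A *regular fraction* is an orthogonal design that is a subgroup. Cosets reduce to subgroups by relabeling levels.

An *aspect* is the indicator that a given feature has a given level. Both levels of a two-level feature count as aspects. An orthogonal design has $N\le 2(n-1)$ aspects, because its $\sum_f(s_f-1)$ main-effect contrasts and the constant vector are linearly independent.

An aspect *splits* two profiles if exactly one of them has it. A set of aspects *ties* the profiles if no member splits them. A *rule* orders the aspects and marks each "accept" or "eliminate." The first aspect that splits a pair decides it, in favor of the profile that has an accepted aspect or lacks an eliminated one.

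The data are a partial order *X* on *D*. This covers full rankings, consideration sets, and rankings within consideration sets. A *best rule* reverses the fewest pairs of *X*. Table 1 also holds if all aspects must be accepted, or all eliminated.

Logarithms are base 2, and implied constants may depend on the bound *s* on the number of levels. ETH asserts that, for some $\epsilon>0$, 3-SAT on *v* variables cannot be solved in time $O(2^{\epsilon v})$.

## 4. Inferring the Best Rule on a Regular Fraction

Call a sequence of aspects *irredundant* if each member splits some pair tied by its predecessors. The *depth* $\Delta$ of a design is the greatest length of such a sequence. It is the largest number of aspects that any rule can actually use. Algorithm 1 restricts the dynamic program of Yee et al. to irredundant steps.

**Algorithm 1.** (for finding a best rule)

```
Begin
    store the empty set, with J(∅) = 0 and the empty order
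    for each stored set S, in order of increasing size
        for each aspect e that splits a pair tied by S, and each mark
            c = number of pairs of X tied by S and reversed by e
            if S ∪ {e} is new, or J(S) + c < J(S ∪ {e}), then
                store S ∪ {e} with value J(S) + c and the extended order
    among stored sets that tie no two distinct profiles, take one with least J
    return its order, followed by the unused aspects
end
```

**Proposition 1.** *Algorithm 1 finds a best rule in time $(N+1)^{\Delta}$ times a polynomial in n and N.*

An arbitrary design can have depth $n-1$. A two-level regular fraction has depth $\log n$, because each useful aspect halves every class of tied profiles. A level of a multi-level feature cuts these classes unevenly, so halving no longer applies. With prime-power levels we can count polynomials instead.

**Proposition 2.** *Consider regular fractions in which every feature has a prime-power number of levels $p^m\le s$. The prime may vary among features. If d is the largest value of $m(p-1)$, then $\Delta=O(\log^d n)$.*

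A level of a six-level feature combines a condition modulo 2 with a condition modulo 3, and the count breaks down. Additive combinatorics still gives a bound.

**Proposition 3.** *For fixed s, regular fractions with at most s levels per feature have $\Delta\le n^{o(1)}$.*

Because $N<2n$, Propositions 1–3 give the middle column of Table 1. They do not assume ETH.

## 5. Limits on Faster Inference

**Proposition 4.** *Assume ETH and fix $s\ge2$. For full rankings of regular fractions whose features have two or s levels, no algorithm finds a best rule in time*

*(a) $\exp(o(\log^{m+1}n))$, if $s=2^m$;*

*(b) $\exp(o(\log^{m(p-1)}n))$, if $s=p^m$ with p an odd prime;*

*(c) $\exp\big((\log n)^{c\log\log n/\log\log\log n}\big)$, for some constant $c>0$, if s is not a prime power.*

The proof constructs a single ranking that rewards a set of aspects for tying some pairs and penalizes it for tying others. In parts (b) and (c), a matching vector family lets each aspect represent one vertex of a graph.

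Part (a) needs more, because a rule can use only $O(\log^m n)$ aspects. We let each chosen aspect carry on the order of $\log n$ bits. The aspects then specify a collection of binary matrices, and the ranking tests their entries two at a time.

**Corollary 1.** *Assume ETH and fix s. On regular fractions whose features have two or s levels, a best rule can be found in quasi-polynomial time if and only if s is a prime power. The problem is not NP-hard for any fixed s.*

The last statement holds because NP-hardness, combined with the $\exp(n^{o(1)})$ algorithm, would solve 3-SAT in time $\exp(v^{o(1)})$.

## 6. Alternative Designs, Rules, and Tasks

### Orthogonal Designs That Are Not Regular

The savings come from the group structure. Orthogonality alone does not provide them.

**Proposition 5.** *Finding a best rule is NP-hard for full rankings of two-level orthogonal designs.*

### Lexicographic-by-Features

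A lexicographic-by-features rule orders the features and orders the levels within each feature. It cannot interleave the levels of different features.

**Proposition 6.** *For fixed s, a best lexicographic-by-features rule on a regular fraction with at most s levels per feature can be found in time $\exp(O(\log^2n))$.*

The dependence on the prime factors of *s* is therefore due to processing by aspects, which is the process that the SmartPhone data favor.

### Consideration Data Only

Suppose that *X* says only that each profile in a consideration set *C* is preferred to each profile outside it. For a two-level feature *f*, let $\kappa(f)$ be the number of profiles in *C* that have the level less common in *C*. For binary features, the next result extends the sorting argument of Fargier et al. (2022) from full factorials to fractions.

**Proposition 7.** *On a two-level regular fraction with consideration data only, a best rule lists the features by nondecreasing $\kappa$ and favors the level of each that is more common in C.*

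## 7. Summary, Implications, and Future Research

On regular fractions with a bounded number of levels, exact inference is far easier than the general hardness result suggests. Under ETH, three choices affect its worst-case cost:

- **The levels.** Prime-power level counts permit quasi-polynomial inference, and other level counts do not.
- **The model.** With two-level and four-level features, the optimal exponent has order $\log^2n$ for rules by features and $\log^3n$ for rules by aspects.
- **The task.** With two-level features, consideration data can be fit in polynomial time, and full rankings cannot.

These results are asymptotic. They matter when a design has many aspects relative to $\log n$. We claim no speedup for the 32-profile study, and the hard rankings are not meant to describe real respondents.

### Future Directions

Two gaps remain. For odd prime powers our exponents differ by a factor of $\log n$. For six levels the gap is much wider, and larger explicit matching vector families would raise the lower bound. We also leave open the complexity of consideration data alone with multi-level features.

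## Appendix: Proofs of the Propositions

### Proposition 1 (Algorithm 1)

**Proof.** Deleting from a rule the aspects that decide no pair leaves an irredundant sequence that induces the same ranking. This sequence ties no two distinct profiles. Conversely, every such sequence extends to a rule with the same ranking.

The number of pairs reversed by the next marked aspect depends on the set of its predecessors and not on their order (Yee et al. 2005, Proposition 2). By induction on $|S|$, $J(S)$ is therefore the least cost of a marked irredundant ordering of *S*. Stored sets have at most $\Delta$ members, so there are at most $(N+1)^\Delta$ of them. ∎

### Proposition 2 (Depth with Prime-Power Levels)

**Proof.** The group *D* is a product of spaces $\mathbb F_p^{r_p}$ with $r_p\le\log n$. A feature with $p^m$ levels consists of *m* linear functions $\ell_1,\dots,\ell_m$ on $\mathbb F_p^{r_p}$. The indicator of its level $(c_1,\dots,c_m)$ is
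$$\prod_{j=1}^m\big(1-(\ell_j-c_j)^{p-1}\big),$$
a polynomial of degree at most *d*.

In an irredundant sequence, the aspects associated with *p* are linearly independent over $\mathbb F_p$. Indeed, a linear combination of earlier aspects takes equal values on every pair that they tie. Hence $\Delta\le\sum_{p\le s}\binom{r_p+d}{d}=O(\log^dn)$. ∎

### Proposition 3 (Depth with Bounded Levels)

We use two known theorems about a finite nonempty subset *Y* of an abelian group. In both, $K\ge2$.

- *Balog–Szemerédi–Gowers* (Tao and Vu 2006, Section 2.5). If $a-a'=b-b'$ has at least $|Y|^3/K$ solutions in *Y*, then some $Y'\subseteq Y$ has $|Y'|\ge K^{-O(1)}|Y|$ and $|Y'+Y'|\le K^{O(1)}|Y'|$.
- *Polynomial Freiman–Ruzsa* (Gowers et al. 2024, Theorem 1.1). If the group has exponent dividing *q* and $|Y+Y|\le K|Y|$, then *Y* is covered by $K^{O(q^3)}$ cosets of a subgroup of size at most $|Y|$.

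Fix a squarefree integer *q*. In the next two lemmas, *G* is an abelian group of exponent dividing *q* with $|G|\le2^r$. Its character group $\hat G$ is written additively. Lemma 1 is a qualitative form of the approximate-duality theorem cited in Section 2. We include its proof because we need it for distributions.

**Lemma 1.** *Fix $\epsilon>0$. Let $a\sim\mu$ on $\hat G$ and $x\sim\nu$ on G be independent, with $|\mathbb E\,a(x)|\ge\epsilon$. Then $a(x)$ is constant on some product $R\times C$ with $\mu(R),\nu(C)\ge2^{-o(r)}$. The $o(r)$ term depends only on q and $\epsilon$.*

**Proof.** Let $h(a)=|\mathbb E_x a(x)|$ and $\Sigma(\theta)=\{a:h(a)\ge\theta\}$. Put $\theta_1=\epsilon/2$ and $\theta_{i+1}=\theta_i^2/2$. Fix an integer $t\ge1$ and let $\gamma=\theta_{t+1}/(1+r)$.

For $i\le t+1$ we construct distributions $\mu_i$ and nonempty sets $Y_i\subseteq\Sigma(\theta_i)$ such that
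$$\mu_i(\Sigma(\theta_i))\ge\theta_i,\qquad \mu_i(a)\ge\gamma/|Y_i|\ \text{ for all }a\in Y_i. \tag{1}$$

Take $\mu_1=\mu$. The first inequality holds because $\mathbb E_\mu h\ge\epsilon$ and $h\le1$.

Given $\mu_i$, list $\Sigma(\theta_i)$ by decreasing mass. For some *j*, the *j*th element has mass at least $\gamma/j$, since otherwise the total mass is less than $\gamma(1+r)\le\theta_i$. Let $Y_i$ consist of the first *j* elements.

Let $\mu_{i+1}$ be the law of $a-a'$, with $a,a'$ independent and uniform on $Y_i$. Choose unit complex numbers $u(a)$ with $u(a)\mathbb E_xa(x)=h(a)$. By Cauchy–Schwarz,
$$\theta_i^2\le\mathbb E_x\big|\mathbb E_a u(a)a(x)\big|^2\le\mathbb E\,h(a-a').$$
This gives the first inequality of (1) for $i+1$ and completes the construction.

Some $i\le t$ has $|Y_{i+1}|\le2^{r/t}|Y_i|$. Put $K=2^{r/t}/\gamma^2$. By (1), the number of solutions of $a-a'=b-b'$ in $Y_i$ is
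$$|Y_i|^4\sum_a\mu_{i+1}(a)^2\ \ge\ |Y_i|^4\gamma^2/|Y_{i+1}|\ \ge\ |Y_i|^3/K.$$
The two cited theorems give a subgroup $W\le\hat G$ with $|W|\le|Y_i|$, and a coset $a_1+W$ that contains at least a fraction $\eta=K^{-O(q^3)}$ of $Y_i$.

By (1), this coset has $\mu_i$-mass at least $\gamma\eta$. If $i>1$, averaging over $a'$ shows that some coset of *W* contains at least a fraction $\gamma\eta$ of $Y_{i-1}$. Repeating this step gives a coset $a_0+W$ of $\mu$-mass at least $\gamma^t\eta$.

Let $W^\perp\le G$ be the annihilator of *W*. For independent $x,x'\sim\nu$,
$$\eta\theta_i^2\le\frac1{|W|}\sum_{w\in W}h(a_1+w)^2=\mathbb E\big[a_1(x-x')\,\mathbf 1(x-x'\in W^\perp)\big]\le\Pr(x-x'\in W^\perp).$$
So some coset $x_0+W^\perp$ has $\nu$-mass at least $\eta\theta_t^2$.

On the product of these two cosets, $a(x)=a(x_0)a_0(x)/a_0(x_0)$. Fixing the most likely values of $a(x_0)$ and $a_0(x)$ makes $a(x)$ constant and costs a factor of at most *q* on each side. The remaining masses are at least $2^{-O(q^3r/t)}$ for large *r*. Since *t* is arbitrary, the lemma follows. ∎

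The next lemma applies the rank-halving argument of Bhowmick, Dvir and Lovett to a triangular pattern.

**Lemma 2.** *Fix a finite abelian group B of exponent dividing q. Suppose that homomorphisms $\phi_1,\dots,\phi_T:G\to B$ and points $v_1,\dots,v_T\in G$ satisfy $\phi_i(v_i)=0$, and $\phi_i(v_j)\ne0$ for $i<j$. Then $T\le2^{o(r)}$.*

**Proof.** We use induction on $|B|$. If *B* is trivial, then $T\le1$.

For a surjective homomorphism $\psi:B\to\mathbb Z_p$ with *p* prime, and a set *I* of indices, let $\rho_\psi(I)$ be the $\mathbb F_p$-rank of the matrix $(\psi\phi_i(v_j))_{i,j\in I}$. This rank is at most *r*, and it cannot increase when *I* shrinks. There are fewer than $|B|$ such maps $\psi$.

Suppose $|I|\ge2$. Draw *i* uniformly from the lower half of *I* and *j* independently from the upper half. Since $\phi_i(v_j)$ is never zero, the sum of $\mathbb E\,\chi(\phi_i(v_j))$ over all characters $\chi$ of *B* is zero. Some nontrivial $\chi$ therefore has $|\mathbb E\,\chi(\phi_i(v_j))|\ge1/|B|$.

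Apply Lemma 1 to the laws of $\chi\circ\phi_i$ and $v_j$. It gives $R,C\subseteq I$, each of size at least $2^{-o(r)}|I|$, with $\chi(\phi_i(v_j))$ constant on $R\times C$. Some power of $\chi$ has prime order, so some $\psi\phi_i(v_j)$ is also constant there.

Factor the $I\times I$ matrix for this $\psi$ as $UV$, with inner dimension $\rho_\psi(I)$. Let $U_R$ denote the rows in *R* and $V_C$ the columns in *C*. Because $U_RV_C$ has rank at most one, Sylvester's inequality gives
$$\rho_\psi(R)+\rho_\psi(C)\le\operatorname{rank}U_R+\operatorname{rank}V_C\le\rho_\psi(I)+1.$$
Replace *I* by whichever of *R* and *C* has the smaller rank. The new value of $\rho_\psi-1$ is at most half the old one.

Fix an integer *u*, start with all *T* indices, and repeat this step $u|B|$ times. If *I* becomes a singleton, then $T\le2^{o(r)}$. Otherwise some $\psi$ was used at least *u* times, so its matrix has at most $q^{1+r/2^u}$ distinct rows.

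Within a class of equal rows, $\psi\phi_i(v_j)=\psi\phi_j(v_j)=0$. Because *q* is squarefree, there is a projection of *B* onto $\ker\psi$. Composing the $\phi_i$ with this projection changes no value $\phi_i(v_j)$ within the class. By induction, the class has size at most $2^{o(r)}$. Hence $T\le q^{r/2^u}2^{o(r)}$ for every fixed *u*. ∎

**Proof of Proposition 3.** Take an irredundant sequence of length $\Delta$. Its *i*th aspect has the form "$f_i=c_i$." It splits a pair $(x_i,y_i)$ that all earlier aspects tie, where $f_i(x_i)=c_i$ and $f_i(y_i)=c_i'\ne c_i$.

At least $\Delta/s^3$ indices share the same level group *A* and the same pair of levels $(c,c')$. For these indices, let $B=A^2$ and $G=D\times D\times B$, and define
$$\phi_i(x,y,b)=(f_i(x),f_i(y))-b,\qquad v_j=(x_j,y_j,(c,c')).$$
Then $\phi_i(v_i)=0$. For $i<j$ we have $\phi_i(v_j)\neq0$, since otherwise aspect *i* would split $(x_j,y_j)$. Apply Lemma 2, with *q* the product of the primes up to *s* and $r=O(\log n)$. ∎

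### Proposition 4 (Lower Bounds)

For a set *S* of 0/1 functions, let $\tau_S(x,y)=1$ if each member of *S* agrees on *x* and *y*, and let $\tau_S(x,y)=0$ otherwise. A *tie objective* is a sum
$$\Phi(S)=\sum w(x,y)\,\tau_S(x,y)$$
over a list of pairs with integer weights. We allow $x=y$, and we write $\|\Phi\|=\sum|w(x,y)|$.

Lemma 3 reads *S* from the aspects that precede a distinguished one, as in Schmitt and Martignon (2006). It then uses the cancellation device of McGarvey (1953).

**Lemma 3.** *Let $\Phi$ be a tie objective on the aspects of a design $D_0$. In time polynomial in $\|\Phi\|$ and the size of $D_0$, we can construct a design $D_0\times\mathbb Z_2^{1+\beta}$, a full ranking of it, and an integer $c_0$, such that a best rule reverses exactly $c_0-2\max\Phi$ pairs.*

**Proof.** Let $D_1=D_0\times\mathbb Z_2$, and call the new feature *t*. Form a list of comparisons on $D_1$ as follows.

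- For each unit of positive weight on $(x,y)$, list $(x,1)\succ(y,0)$ and $(y,1)\succ(x,0)$.
- For each unit of negative weight, list the reverses of these two comparisons.
- For one fixed $x_0$, list $2\|\Phi\|+1$ copies of $(x_0,1)\succ(x_0,0)$.

A rule on $D_1$ that favors $t=0$ violates more of the list than any rule that favors $t=1$. Consider a rule that favors $t=1$, and let *S* be the set of aspects that precede the first aspect of *t*.

If *S* splits *x* and *y*, exactly one of the two comparisons of each unit on $(x,y)$ fails. Otherwise *t* decides both comparisons. In that case neither fails for a positive unit and both fail for a negative unit. The rule therefore violates $\|\Phi\|-\Phi(S)$ comparisons. This count does not depend on the marks within *S*, and every *S* can occur.

For each listed comparison $P\succ P'$, let $Q_1,\dots,Q_h$ be the other profiles of $D_1$. Form the two rankings
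$$P,P',Q_1,\dots,Q_h\qquad\text{and}\qquad Q_h,\dots,Q_1,P,P'.$$
They disagree on every pair except $\{P,P'\}$. Any rule thus reverses $\binom{|D_1|}2-1$ of their pairs in total, plus two if it violates $P\succ P'$. Add pairs of mutually reversed rankings until the number of rankings reaches a power of two, $2^\beta$. Each added pair contributes a constant.

Now rank $D_1\times\mathbb Z_2^\beta$. Order the blocks $D_1\times\{b\}$ lexicographically by *b*, and use the *b*th ranking inside block *b*. Given any rule, move the $\beta$ block features to the front, in the order and directions just used. This gets every between-block pair right and changes no within-block decision. The optimum is therefore a known constant plus $2\min_S(\|\Phi\|-\Phi(S))$. ∎

The design of Lemma 3 is orthogonal if $D_0$ is, and regular if $D_0$ is.

**Lemma 4.** *Let H be a finite abelian group, let $\phi_1,\dots,\phi_F:H\to A_s$ be homomorphisms, and let $\Phi$ be a tie objective on the functions $\mathbf 1(\phi_i=0)$. In time polynomial in $|H|$, F and $\|\Phi\|$, we can construct a regular fraction $D_0$ with s-level features and a tie objective $\Phi'$ on all its aspects. They satisfy $\|\Phi'\|=O(\|\Phi\|+1)$, and $\max\Phi'-\max\Phi$ is a known constant.*

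**Proof.** Let $b=\lceil\log F\rceil$, and choose distinct subsets $T_1,\dots,T_F$ of $\{1,\dots,b\}$. On $H\times A_s^{b+1}$, define
$$f_i(x,u)=\phi_i(x)+u_0+\sum_{j\in T_i}u_j .$$
Let $D_0$ be the image of $(f_1,\dots,f_F)$. It is a subgroup of size at most $|H|s^{b+1}$.

Each $f_i$ is onto. For $i\ne i'$, choose *j* in exactly one of $T_i$ and $T_{i'}$. Varying $u_0$ and $u_j$ shows that $(f_i,f_{i'})$ is onto $A_s^2$. The fibers of a surjective homomorphism have equal size, so $D_0$ is orthogonal.

Transfer $\Phi$ to $D_0$ by sending each *x* to the profile of $(x,0)$. On these profiles, the aspect "$f_i=0$" agrees with $\mathbf 1(\phi_i=0)$. If $s=2$, the other aspect of $f_i$ splits the same pairs, and we are done.

If $s\ge3$, note that $D_0$ contains every constant profile $(c,\dots,c)$. Add weight $2\|\Phi\|+1$ on each pair of distinct nonzero constant profiles. An aspect "$f_i=0$" splits none of these pairs, while every other aspect splits at least one. A maximizing set therefore contains only aspects "$f_i=0$," and it collects all the added weight. ∎

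**Proof of Proposition 4.** Under ETH, the independence number of a graph on vertices $1,\dots,M$ cannot be computed in time $2^{o(M)}$ (Impagliazzo, Paturi and Zane 2001). That number equals
$$\max_{\zeta\in\{0,1\}^M}\Big(\sum_i\zeta_i-2\sum_{\text{edges }ij}\zeta_i\zeta_j\Big), \tag{2}$$
because dropping an endpoint of a selected edge increases the objective.

In each case we construct a tie objective whose maximum is (2). Lemmas 4 and 3 turn it into a full ranking of a regular fraction. Both *n* and the construction time are polynomial in $|H|$, *F* and $\|\Phi\|$.

**Part (a).** Let $k=\lceil M^{1/(m+1)}\rceil$. Let $V=\mathbb F_2^k\times\mathbb F_2^k$, with elements $(\alpha,z)$, and let $H_0=\mathbb F_2^{(m-1)\times k}\times V$.

An *address* is a tuple $I\in\{1,\dots,k\}^{m-1}$. When $m=1$ there is a single, empty address. For each address *I* and each linear function $\ell$ on *V*, define
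$$\phi_{I,\ell}(y,v)=(y_{1,I_1},\dots,y_{m-1,I_{m-1}},\ell(v))\in A_s .$$
Let $H=H_0\times H_0$, and use these homomorphisms on each factor separately.

For a selected set *S* of them, let $K_I\le V$ be the common kernel of the functions $\ell$ selected at address *I* on the first factor. Define $K'_I$ likewise on the second factor. By choosing *S*, we can prescribe all these subspaces independently.

Let $y^I$ be the matrix with zeros at the positions $(t,I_t)$ and ones elsewhere. On a point $(y^I,v)$, every homomorphism with another address is nonzero, while $\phi_{I,\ell}$ vanishes exactly when $\ell(v)=0$. Hence
$$\tau_S\big((y^I,v;\,y^J,v'),\ (y^I,0;\,y^J,0)\big)=\mathbf 1(v\in K_I)\,\mathbf 1(v'\in K'_J). \tag{3}$$
Taking $v=0$ or $v'=0$ gives single indicators and constants. So every integer combination of these products, indicators and constants is a tie objective.

For a subspace $K\le V$, define the penalty
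$$\pi(K)=2^k\,|\{(\alpha,z)\in K:z=0\}|-|\{(\alpha,z)\in K:z\ne0\}|-1 .$$
Suppose that the projection of *K* onto *z* has a kernel of dimension *a* and an image of dimension *b*. Then $\pi(K)=2^a(2^k-2^b+1)-1$. This is a nonnegative integer. It is zero exactly when $a=0$ and $b=k$, that is, when $K=\{(Uz,z):z\in\mathbb F_2^k\}$ for some $k\times k$ matrix *U*.

There are $k^{m+1}\ge M$ triples $(I,g,h)$ with $1\le g,h\le k$. Give each vertex *i* its own triple. With $e_h$ the *h*th unit vector, put
$$\zeta_i=\sum_{\alpha:\ \alpha_g=1}\mathbf 1\big((\alpha,e_h)\in K_I\big).$$
Define $\zeta_i'$ in the same way from $K_I'$. When $\pi(K_I)=0$, $\zeta_i$ is the $(g,h)$ entry of the matrix for $K_I$. Finally, set
$$\Psi=\sum_i\zeta_i-2\sum_{\text{edges }ij,\ i<j}\zeta_i\zeta'_j-(M+1)\sum_i(\zeta_i+\zeta_i'-2\zeta_i\zeta_i'),$$
$$\Phi=\Psi-(\|\Psi\|+1)\sum_I\big(\pi(K_I)+\pi(K_I')\big).$$
By (3), both are tie objectives.

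If some penalty is positive, then $\Phi<0$. If all penalties vanish, $\zeta$ and $\zeta'$ are 0/1 vectors, and every pair of such vectors can occur. When they differ, $\Phi<0$. When they agree, $\Phi$ is the objective in (2). Thus $\max\Phi$ is the independence number.

Each of $|H|$, *F* and $\|\Phi\|$ is $2^{O(k)}$. The construction therefore takes time $2^{o(M)}$, and $\log^{m+1}n=O(M)$. An algorithm as in (a) would compute (2) in time $2^{o(M)}$.

**Matching families.** For (b) and (c), we construct homomorphisms $\phi_i:H\to A_s$ and points $v_i$, for $0\le i\le M$, such that $\phi_i(v_j)=0$ exactly when $i=j$. Discard $\phi_0$, and put $\zeta_i=\mathbf 1(i\notin S)$. For distinct $i,j\ge1$,
$$\tau_S(v_i,v_0)=\zeta_i,\qquad\tau_S(v_i,v_j)=\zeta_i\zeta_j. \tag{4}$$
So the objective in (2) is a tie objective with $\|\Phi\|=O(M^2)$, and $\log n=O(\log|H|+\log M)$.

**Part (b).** Let $d=m(p-1)\ge2$, $k=\lceil(M+1)^{1/d}\rceil$ and $H=\mathbb F_p^{d\times k}$. Index the family by tuples $I\in\{1,\dots,k\}^d$. Let $v_I$ have zeros at the positions $(t,I_t)$ and ones elsewhere.

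Divide the *d* rows into *m* groups of $p-1$. Let the *g*th coordinate of $\phi_I(v)$ be the sum of the entries $v_{t,I_t}$ over the rows *t* in group *g*. At $v_J$, this coordinate counts the rows of the group in which *I* and *J* differ. The count is less than *p*, so $\phi_I(v_J)=0$ exactly when $I=J$.

Here $\log n=O(M^{1/d})$, and the construction takes time $2^{O(M^{1/d})}=2^{o(M)}$. This proves (b).

**Part (c).** We use the construction behind Grolmusz (2000). Let $p\ne p'$ be primes dividing *s*. Let *w* be the least positive integer with $w^w>M$, so that $w\log w=\Theta(\log M)$. Index the family by the *w*-element subsets of $\{1,\dots,w^2\}$. There are at least $w^w$ of them.

Let *P* be the least power of *p* that exceeds $\sqrt w$. For subsets *x* and *y*, put
$$g_x(y)=1-\prod_{i\ge0:\ p^i<P}\left(1-\binom{|y\setminus x|}{p^i}^{p-1}\right)\pmod p .$$
By Lucas's theorem, the binomial coefficient is congruent to the *i*th base-*p* digit of $|y\setminus x|$. So $g_x(y)=0$ exactly when *P* divides $|y\setminus x|$.

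The binomial coefficient is also an elementary symmetric polynomial of degree $p^i$ in the incidence variables of *y* outside *x*. So $g_x$ has degree less than *P*. It is therefore a linear function of the vector of all multilinear monomials of degree less than *P*, and this vector has length $w^{O(\sqrt w)}$. Define $P'$ and $g'_x$ in the same way for $p'$.

Let $v_y$ consist of the two monomial vectors of *y*, one over $\mathbb F_p$ and one over $\mathbb F_{p'}$. Let $\phi_x$ apply the two linear functions, with values in $\mathbb Z_p\times\mathbb Z_{p'}\le A_s$. Because $PP'>w$, we have $\phi_x(v_y)=0$ exactly when $x=y$.

Now $\log n\le w^{O(\sqrt w)}=M^{o(1)}$, and the construction takes time $2^{M^{o(1)}}$. Moreover $\log\log n=O(\sqrt w\log w)$, so
$$(\log\log n)^2/\log\log\log n=O(w\log w)=O(\log M).$$
For small enough *c*, an algorithm as in (c) would compute (2) in time $2^{O(\sqrt M)}$. ∎

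### Proposition 5 (Orthogonal Designs)

**Proof.** The construction of Lemma 4, with *H* trivial, gives a regular fraction $Q\le\mathbb F_2^M$ with at most $4M$ profiles. Let $v_0=0$, and let $v_1,\dots,v_M$ be the unit vectors. Put $D_0=\bigcup_i(v_i+Q)$. Distinct cosets are disjoint and each is orthogonal, so $D_0$ is an orthogonal design with $O(M^2)$ profiles.

Let $\zeta_i=1$ if *S* contains neither aspect of feature *i*, and $\zeta_i=0$ otherwise. Then (4) holds. Lemma 3 reduces the NP-hard problem (2) to finding a best rule, in polynomial time. ∎

### Proposition 6 (Lexicographic-by-Features)

**Proof.** A set of features ties two profiles exactly when their difference lies in the common kernel of those features. A further feature that decides some pair shrinks this subgroup by a factor of at least two. Hence at most $\log n$ features decide any pairs. It suffices to enumerate at most $(1+F\,s!)^{\log n}$ sequences of features with ordered levels, where $F<n$. ∎

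### Proposition 7 (Consideration Data)

**Proof.** Write $D=\mathbb F_2^r$. The features are linear functions that span the dual space. A feature decides some pair exactly when it lies outside the span of its predecessors. Every rule therefore reduces to an ordered basis $f_1,\dots,f_r$ with favored levels.

Each combination of levels of this basis occurs in exactly one profile. So the number of profiles ranked above *x* is
$$\sum_{j=1}^r2^{r-j}\,\mathbf 1(x\text{ lacks the favored level of }f_j).$$
Summing over $x\in C$ counts each reversed pair once and each pair within *C* once. The number of reversed pairs is thus at least
$$\sum_{j=1}^r2^{r-j}\kappa(f_j)-\binom{|C|}2,$$
with equality when the more common levels are favored. For a given basis, this quantity is least when $\kappa(f_j)$ is nondecreasing.

The sorted rule reduces to the greedy basis $g_1,\dots,g_r$. As in Gale (1968), no basis has *j* members with $\kappa$ smaller than $\kappa(g_j)$. If one did, one of those members would lie outside the span of $g_1,\dots,g_{j-1}$ and would have been selected before $g_j$. Among bases listed by nondecreasing $\kappa$, the greedy basis therefore minimizes every term of the sum. ∎
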